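# Exact Competitive Ratios for Congestion Control with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A network sender must choose its rate knowing only whether its earlier transmissions got through. Karp, Koutsoupias, Papadimitriou and Shenker (2000) modeled this as an online problem in which the available bandwidth may fall arbitrarily but grows by a factor of at most $\mu$ per round. Both the deterministic and the randomized competitive ratio have been known only up to constant factors. We determine both exactly. The randomized ratio is the root $r>1$ of $r=1+\ln(\mu r)$, and the deterministic ratio is $(\sqrt\mu+\sqrt{\mu-1})^2$. These are the endpoints of one formula, which gives the optimal ratio for mixtures of any number of deterministic senders. Revealing the bandwidth after each round improves none of these ratios. Against an adaptive adversary, in contrast, binary feedback raises the ratio from about $\ln\mu$ to $\Theta(\mu)$. Finally, for additive growth, we find sharp asymptotics of the deterministic and randomized ratios under both slow and fast drift.

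## 1 Introduction

Congestion control is a basic example of decision making with binary feedback. A rate below the available bandwidth wastes capacity, and a rate above it loses data. The sender learns only which of the two occurred, while the bandwidth keeps changing.

Karp et al. (2000) asked what fraction of the total bandwidth a sender can secure in the worst case. They answered the question for bandwidths confined to a fixed interval. For their two models of drift, multiplicative and additive, their deterministic bounds do not match, and they left the randomized problem open. Arora and Brinkman (2004) later found the order of the randomized ratio under multiplicative drift. Table 1 lists these bounds. We know of no later improvement, and none of our proofs depends on them.

| Drift | Sender | Previous bounds | This paper |
|---|---|---|---|
| Factor $\mu$ | Deterministic | $\mu$ to $(\sqrt\mu+\sqrt{\mu-1})^2$ | Exactly $(\sqrt\mu+\sqrt{\mu-1})^2$ |
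| Factor $\mu$ | Randomized | $1+\ln\mu$ to $O(1+\log\mu)$ | Exactly the root of $r=1+\ln(\mu r)$ |
| Factor $\mu$, adaptive | Randomized | $1+\ln\mu$ to $4\mu$ | At least $\mu$ |
| Additive, $K\to\infty$ | Deterministic | $K+1$ to $K+4$ | $K+4-o(1)$ |
| Additive, $K\to\infty$ | Randomized | $\Theta(\log K)$ | $1+\ln K+o(1)$ |

*Table 1: Optimal competitive ratios. Here $K$ is the largest increment divided by the smallest bandwidth. In the third and fifth rows, the previous bounds are consequences of the earlier results.*

Our approach has a parallel in safe reinforcement learning, from which we take the term *margin*. Wachi, Hashimoto and Hashimoto (2024) consider an agent that receives binary safety feedback while its state drifts. The agent keeps a pessimistic bound, the maximum of one derived from observations and one carried forward by the drift. It acts only if its safety margin covers the whole future under a conservative fallback policy. In our setting the margin is the slack in the competitive inequality, and the fallback is repeated backoff. We work with the *distribution* of the sender's rate. That distribution can track a pessimistic bound exactly, even though the sender cannot compute the bound.

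**Contributions.** We give an algorithm, Rotating Multiplicative-Increase Multiplicative-Decrease (RoMIMD), that makes one random draw and then one multiplication per round. Under multiplicative drift it is exactly optimal for every size of the random seed (Theorem 1). For $\mu=2$, the optimal ratio is about $5.83$ without randomization and $2.68$ with it. We then show that randomization gains at most a factor of four against an adaptive adversary (Theorem 2). Finally, we determine the additive ratios in both limits (Theorem 3).

## 2 Related Work

**Online congestion control.** The model and the increase–decrease rule are from Karp et al. (2000). So are the two deterministic upper bounds in Table 1, and their potential-function analysis is a deterministic counterpart of our reserve. They also proved that the randomized ratio on a fixed range $[a,b]$ is $1+\ln(b/a)$. Randomizing the increase–decrease rule is due to Arora and Brinkman (2004). Our additions are the exact invariant in Lemma 1, its use for additive drift, and the matching lower bounds.

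**Pricing with binary feedback.** The same payoff describes a seller who posts prices to a buyer (Kleinberg and Leighton 2003). For values in $[0,1]$ that move by at most $\epsilon$ per round, Paes Leme et al. (2021) obtain an average revenue loss of $\tilde\Theta(\sqrt\epsilon)$. The square-root order in our slow-drift results agrees with theirs, and we identify the constants when decreases are unrestricted. Feng and Rezaeimoghadam (2026) study nonstationary pricing with contexts.

**Randomized online algorithms.** Randomly shifted geometric grids are standard in online search (Kao, Reif and Tate 1996). Algorithms that use a bounded number of random bits appear in Reingold, Westbrook and Sleator (1994). We use the adversary models of Ben-David et al. (1994), the averaging argument of Yao (1977), and the equal-revenue distribution from auction theory.

## 3 Problem Statement

In round $t=1,2,\dots$, an adversary sets a threshold $u_t$ and the sender chooses a rate $x_t\ge0$. The sender observes whether $x_t\le u_t$, which we call a success, and gains
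$$g(x_t,u_t)=x_t\,\mathbf 1\{x_t\le u_t\}.$$
The sender knows an initial value $u_0>0$ and the drift parameters. It does not know the horizon.

Unless stated otherwise, the adversary is *oblivious*: it knows the algorithm, but fixes the thresholds before any coins are tossed. A *$k$-sender* is a probability distribution, with arbitrary weights, over at most $k$ deterministic senders. Thus $k=1$ means deterministic, and $k=2^m$ covers all algorithms that use $m$ random bits. We write $k=\infty$ for unrestricted randomization.

**Goal.** Define the deficit
$$D_T(r)=\sum_{t=1}^T\bigl(u_t-r\,g(x_t,u_t)\bigr).$$
A sender is *$r$-competitive* if there is a constant $C$ such that
$$C-\mathbb E\,D_T(r)\ge0\qquad\text{for every }T\text{ and every admissible sequence.}\tag{1}$$
The constant may depend on $u_0$ and on the drift parameters. We seek the infimum of the achievable $r$. We call the left side of (1) the *margin*.

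**Difficulties and assumptions.** A nonnegative margin today does not ensure a nonnegative margin later. After one failure, the adversary can keep the threshold just below the sender's rate for many rounds. Moreover, a success does not reveal how much bandwidth went unused. Some limit on growth is therefore needed, and we consider the following two separately.

**Assumption 1 (multiplicative drift).** For a known $\mu>1$, we have $0\le u_t\le\mu u_{t-1}$ for all $t\ge1$.

**Assumption 2 (additive drift).** For known $\alpha,\beta>0$, we have $u_0\ge\beta$ and $\beta\le u_t\le u_{t-1}+\alpha$ for all $t\ge1$. We write $K=\alpha/\beta$.

## 4 Characterizing the Competitive Ratio

This section uses Assumption 1. We first find how much margin suffices to keep (1) true forever, and then how much is necessary. Proofs not given here are in the appendix.

### 4.1 Envelope Tracked by Binary Feedback

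Fix $\lambda\in(0,1)$ and consider the rule
$$x_{t+1}=\begin{cases}\mu x_t&\text{after a success,}\\ \lambda x_t&\text{after a failure.}\end{cases}\tag{2}$$
For finite $k$ put $\delta=(\mu/\lambda)^{1/k}$, and define
$$L_k=k(\delta-1),\qquad L_\infty=\ln(\mu/\lambda).$$
For $y>0$, let $W_k(y)$ be the uniform distribution on $\{\lambda y\delta^i:0\le i<k\}$. Let $W_\infty(y)$ have density $1/(L_\infty x)$ on $(\lambda y,\mu y]$.

**Lemma 1.** *Draw $x_1\sim W_k(u_0)$ and follow (2). For every admissible sequence there are nonrandom positive numbers $y_0=u_0$ and $y_t\ge u_t$ such that, for all $t\ge1$,*
$$x_t\sim W_k(y_{t-1}),\qquad \mathbb E\,g(x_t,u_t)=\frac{y_t-\lambda y_{t-1}}{L_k}.$$
*For $k=\infty$ these numbers are $y_t=\max(u_t,\lambda y_{t-1})$.*

Intuitively, the threshold cuts the window of possible rates into two pieces. Rule (2) exchanges them, and they fit together into a new window. The window's position then records the pessimistic envelope $y_t$, although each run sees only one bit per round.

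### 4.2 Sufficient Reserve

If every future transmission fails, the envelope shrinks by the factor $\lambda$ each round. The bandwidth missed during this backoff is at most
$$\Phi(y)=\sum_{j\ge1}\lambda^jy=\frac{\lambda y}{1-\lambda}.$$
The margin always covers this reserve.

**Corollary 1.** *With $r=L_k/(1-\lambda)$, the sender of Lemma 1 satisfies*
$$\Phi(u_0)-\mathbb E\,D_T(r)\ge\Phi(y_T)\ge0\qquad\text{for all }T.$$

*Proof.* Lemma 1 gives $r\,\mathbb E g(x_t,u_t)=y_t+\Phi(y_t)-\Phi(y_{t-1})$. Sum over $t$ and use $y_t\ge u_t$. ∎

The best ratio obtained in this way is
$$R_k(\mu)=\min_{0<\lambda<1}\frac{k\bigl((\mu/\lambda)^{1/k}-1\bigr)}{1-\lambda},\qquad R_\infty(\mu)=\min_{0<\lambda<1}\frac{\ln(\mu/\lambda)}{1-\lambda}.\tag{3}$$
The minima exist because both expressions diverge at the endpoints.

### 4.3 Necessary Reserve

Below these ratios, no finite reserve suffices. This holds even with *full feedback*, where the sender is told $u_t$ after round $t$.

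**Lemma 2.** *Let $k$ be finite and $0<r<R_k(\mu)$. There are numbers $b_n\to\infty$ such that every full-feedback $k$-sender has $\mathbb E D_n(r)\ge(b_n-1)u_0$ on some admissible sequence.*

**Lemma 3.** *Let $0<r<R_\infty(\mu)$. For each $n$, every full-feedback randomized sender has $\mathbb E D_n(r)\ge(1-r/R_\infty)\,nu_0$ on some admissible sequence.*

### 4.4 Resulting Competitive Ratios

**Theorem 1.** *Under Assumption 1, for every $\mu>1$ and $k\in\{1,2,\dots,\infty\}$, the optimal competitive ratio of a $k$-sender is $R_k(\mu)$. It is attained with binary feedback and cannot be improved with full feedback. In particular,*
$$R_1(\mu)=\bigl(\sqrt\mu+\sqrt{\mu-1}\bigr)^2,$$
*and $R_\infty(\mu)$ is the unique $r>1$ with $r=1+\ln(\mu r)$.*

As $\mu\to\infty$, these formulas give
$$R_1\sim4\mu,\qquad R_2\sim3\sqrt{3\mu},\qquad R_\infty=\ln\mu+\ln\ln\mu+1+o(1).$$
One random bit therefore reduces the order of the ratio from $\mu$ to $\sqrt\mu$.

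**Remark 1.** Each $r<R_k$ is already ruled out by thresholds in a fixed compact subset of $(0,\infty)$. Also, for $\mu\ge4$, the ratios $R_1$ and $R_\infty$ remain optimal under the two-sided restriction $u_{t-1}/\mu\le u_t\le\mu u_{t-1}$.

An *adaptive* adversary may choose $u_t$ after seeing $x_1,\dots,x_{t-1}$, but not $x_t$. Competitiveness then means that (1) holds against every such adversary. In this case the type of feedback matters a great deal.

**Theorem 2.** *Under Assumption 1 with an adaptive adversary, the optimal randomized ratio with full feedback is $R_\infty(\mu)$. With binary feedback it lies between $\mu$ and $R_1(\mu)<4\mu$.*

The adversary punishes every attempt to probe above a certain growing sequence. A sender that avoids this punishment lets its uncertainty about the threshold grow without limit.

## 5 RoMIMD Algorithm

Algorithm 1 implements Lemma 1. It has two extra parameters, $f\ge\beta\ge0$, which are used only for additive drift.

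> **Algorithm 1: RoMIMD**
>
> **Input:** $\mu,\lambda,k,u_0$, a virtual floor $f$, and a guaranteed rate $\beta$.
>
> 1. Draw $x\sim W_k(\max(u_0,f))$.
> 2. In each round, transmit at rate $\max(x,\beta)$.
> 3. If the transmission succeeds or $x\le f$, set $x\leftarrow\mu x$. Otherwise set $x\leftarrow\lambda x$. Return to step 2.

Under Assumption 1, we set $f=\beta=0$ and take the minimizer $\lambda$ in (3). For $k=\infty$ this is $\lambda=1/R_\infty$.

Under Assumption 2, the rate $\beta$ is a conservative action that never fails. The variable $x$ follows (2) on the virtual thresholds $\max(u_t,f)$, which grow by a factor of at most $1+\alpha/f$. A suitable $f$ gives the randomized upper bound in part (a) below.

**Theorem 3.** *Let $A_{\rm det}(K)$ and $A_{\rm rand}(K)$ be the optimal deterministic and randomized ratios under Assumption 2.*

*(a) For $K>4$,*
$$K+4-\frac{14}{K}\le A_{\rm det}(K)\le K+4,$$
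$$1+\ln(1+K)\le A_{\rm rand}(K)\le\frac{1+\ln(K+\sqrt K)}{1-2/\sqrt K}.$$
*Both gaps tend to zero as $K\to\infty$.*

*(b) As $K\to0$,*
$$A_{\rm det}(K)=1+(2+o(1))\sqrt K,\qquad A_{\rm rand}(K)=1+(\sqrt2+o(1))\sqrt K.$$

The bounds $K+4$ and $1+\ln(1+K)$ come from Karp et al. (2000). We include their short proofs for completeness.

## 6 Conclusion

Our analysis leads to the exact ratio of congestion control under multiplicative drift, for every amount of randomization. It also gives sharp asymptotics under additive drift. We have not determined the exact additive ratios at intermediate $K$, the constant in the adaptive ratio $\Theta(\mu)$, or the two-sided ratios for $\mu<4$.

## References

- Arora, S.; Brinkman, B. 2004. A randomized online algorithm for bandwidth utilization. *Journal of Scheduling* 7. Preliminary version in SODA 2002.
- Ben-David, S.; Borodin, A.; Karp, R.; Tardos, G.; Wigderson, A. 1994. On the power of randomization in on-line algorithms. *Algorithmica* 11.
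- Feng, Y.; Rezaeimoghadam, A. 2026. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.
- Kao, M.-Y.; Reif, J.; Tate, S. 1996. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation* 131.
- Karp, R.; Koutsoupias, E.; Papadimitriou, C.; Shenker, S. 2000. Optimization problems in congestion control. *FOCS*.
- Kleinberg, R.; Leighton, T. 2003. The value of knowing a demand curve. *FOCS*.
- Paes Leme, R.; Sivan, B.; Teng, Y.; Worah, P. 2021. Learning to price against a moving target. *ICML*. arXiv:2106.04689.
- Reingold, N.; Westbrook, J.; Sleator, D. 1994. Randomized competitive algorithms for the list update problem. *Algorithmica* 11.
- Wachi, A.; Hashimoto, W.; Hashimoto, K. 2024. Long-term safe reinforcement learning with binary feedback. *AAAI*. arXiv:2401.03786.
- Yao, A. 1977. Probabilistic computations: toward a unified measure of complexity. *FOCS*.

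## Appendix A: Proofs

### A.1 Preliminary Lemmas

For $0<\ell\le h$, the equal-revenue distribution $\mathrm{ER}(\ell,h)$ is the law of $\min(h,\ell/U)$, where $U$ is uniform on $(0,1]$.

**Lemma 4.** *If $v\sim\mathrm{ER}(\ell,h)$, then $\mathbb Ev=\ell(1+\ln(h/\ell))$, and $\mathbb E g(x,v)\le\ell$ for every $x\ge0$. If $\ell\ge1$, then also $\mathbb E(h-v)\le(h-\ell)^2/2$.*

*Proof.* The probability $\Pr(v\ge x)$ equals $1$ for $x\le\ell$, equals $\ell/x$ for $\ell<x\le h$, and vanishes for $x>h$. Integrating it gives the first claim, and multiplying it by $x$ gives the second. With $w=h-\ell$, we have $\mathbb E(h-v)=w-\ell\ln(1+w/\ell)\le w^2/(2\ell)$. ∎

**Lemma 5.** *We have $R_1=(\sqrt\mu+\sqrt{\mu-1})^2<4\mu-2$. The number $R_\infty$ is the unique $r>1$ with $r=1+\ln(\mu r)$, and its minimizer in (3) is $\lambda=1/R_\infty$.*

*Proof.* For $k=1$, the expression in (3) equals $\mu/\lambda+(\mu-1)/(1-\lambda)$. By Cauchy–Schwarz its minimum is $(\sqrt\mu+\sqrt{\mu-1})^2=2\mu-1+2\sqrt{\mu(\mu-1)}<4\mu-2$.

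For $k=\infty$, the first-order condition is $\ln(\mu/\lambda)=(1-\lambda)/\lambda$. Hence $R_\infty=1/\lambda$ and $\ln(\mu R_\infty)=R_\infty-1$. The root is unique because $r-\ln r$ increases on $(1,\infty)$. ∎

**Lemma 6.** *Let $x\ge0$ be a random variable with at most $k$ values, and let $b,r,u>0$. Put*
$$c=\mu b\Bigl(1+\frac r{kb}\Bigr)^{-k}.$$
*Then some $v\in[cu/b,\mu u]$ satisfies $bv-r\,\mathbb E g(x,v)\ge cu$.*

*Proof.* Rescale so that $u=1$, and write $G(v)=\mathbb E g(x,v)$. Any $v$ satisfying the inequality has $v\ge c/b$. So suppose, for a contradiction, that $bv<c+rG(v)$ for all $v\in[0,\mu]$.

Let $\xi_1<\dots<\xi_m$ be the values of $x$ in $(0,\mu]$, with probabilities $p_i$. Put $B_i=c+r\sum_{j\le i}p_j\xi_j$. Letting $v\uparrow\xi_i$ gives $b\xi_i\le B_{i-1}$, so $B_i\le B_{i-1}(1+rp_i/b)$. Now take $v=\mu$ and apply the AM–GM inequality to $k$ factors, of which $k-m$ equal one:
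$$b\mu<B_m\le c\prod_{i=1}^m\Bigl(1+\frac{rp_i}b\Bigr)\le c\Bigl(1+\frac r{kb}\Bigr)^k=b\mu.$$
This is a contradiction. ∎

### A.2 Proof of Lemma 1

We use induction on $t$. Write $y=y_{t-1}$, and assume that $x_t\sim W_k(y)$ and $y\ge u_{t-1}$. Then $u_t\le\mu y$.

*Case $k=\infty$.* Put $y_t=\max(u_t,\lambda y)$, which lies in $[\lambda y,\mu y]$. Since $x_t>\lambda y$, the round succeeds exactly when $x_t\le y_t$. Thus
$$\mathbb E g(x_t,u_t)=\int_{\lambda y}^{y_t}x\,\frac{dx}{L_\infty x}=\frac{y_t-\lambda y}{L_\infty}.$$
Rule (2) maps the failing and the successful rates as follows:
$$(y_t,\mu y]\to(\lambda y_t,\lambda\mu y],\qquad(\lambda y,y_t]\to(\lambda\mu y,\mu y_t].$$
The two images partition $(\lambda y_t,\mu y_t]$, and multiplication preserves the measure $dx/x$. Hence $x_{t+1}\sim W_\infty(y_t)$.

*Case $k<\infty$.* Let $j\in\{0,\dots,k\}$ be the number of rates $\lambda y\delta^i$, $0\le i<k$, that are at most $u_t$. Put $y_t=\lambda y\delta^j$. This is the smallest failing rate if $j<k$, and it equals $\mu y$ if $j=k$. In both cases $y_t\ge u_t$. Also,
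$$\mathbb E g(x_t,u_t)=\frac1k\sum_{i<j}\lambda y\delta^i=\frac{y_t-\lambda y}{k(\delta-1)}.$$
Since $\mu=\lambda\delta^k$, rule (2) sends the rate with index $i<j$ to $\lambda y_t\delta^{i-j+k}$. It sends the rate with index $i\ge j$ to $\lambda y_t\delta^{i-j}$. The indices are rotated modulo $k$, so $x_{t+1}\sim W_k(y_t)$. ∎

### A.3 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Define $b_0=1$ and $b_{n+1}=F(b_n)$, where
$$F(b)=1+\mu b\Bigl(1+\frac r{kb}\Bigr)^{-k}.$$
We prove the deficit bound by induction on $n$, for all $u_0>0$ and all $k$-senders at once. The case $n=0$ is trivial.

For $n+1$ rounds, apply Lemma 6 to $x_1$ with $b=b_n$ and $u=u_0$, and set $u_1=v>0$. Once $u_1$ is fixed, each deterministic component continues as a deterministic sender. The continuation is therefore a $k$-sender with the same weights. By induction, some fixed continuation of the sequence adds at least $(b_n-1)v$ to the expected deficit. The total is at least
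$$b_nv-r\,\mathbb E g(x_1,v)\ge(b_{n+1}-1)u_0.$$

It remains to show that $b_n\to\infty$. Clearly $F(1)>1$. For $b>1$, put $\lambda=1-1/b$. The inequality $r<R_k$ and definition (3) give
$$\Bigl(1+\frac r{kb}\Bigr)^k<\frac\mu\lambda,$$
so $F(b)>1+\lambda b=b$. Thus $(b_n)$ increases. A finite limit would be a fixed point of the continuous map $F$, and there is none. ∎

*Proof of Lemma 3.* Put $\lambda=1/R_\infty$. Given the earlier thresholds, draw $u_t\sim\mathrm{ER}(\lambda u_{t-1},\mu u_{t-1})$, independently of the sender's coins. By Lemmas 4 and 5,
$$\mathbb E[u_t\mid u_{t-1}]=\lambda\bigl(1+\ln(\mu R_\infty)\bigr)u_{t-1}=u_{t-1}.$$
Hence $\mathbb Eu_t=u_0$ for all $t$. Conditional on the past and on $x_t$, the expected gain is at most $\lambda u_{t-1}$. Therefore $\mathbb E D_n(r)\ge(1-r\lambda)nu_0$. Some fixed sequence achieves at least this average. ∎

### A.4 Proofs of Theorem 1 and Remark 1

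Corollary 1 gives the upper bound in Theorem 1. Lemmas 2 and 3 give the lower bound, and Lemma 5 gives the closed forms. ∎

For Remark 1, fix $r<R_k$. Choose $n$ so that the relevant lemma gives an expected deficit of at least $1+ru_0\mu/(\mu-1)$. The thresholds in this block lie in a compact subset of $(0,\infty)$ that does not depend on the sender.

After the block, play $u_0\mu^{-j},\dots,u_0\mu^{-1},u_0$, where $j\ge0$ is the least integer with $u_0\mu^{-j}\le\mu u_n$. These thresholds sum to at most $u_0\mu/(\mu-1)$, so they reduce the deficit by at most $ru_0\mu/(\mu-1)$. Each repetition of the construction adds at least one to the expected deficit.

For the two-sided claim, consider how far the thresholds fall. For $k=1$, Lemma 6 with $b\ge1$ gives $u_t/u_{t-1}\ge\mu/(1+r)>1/4$. For $k=\infty$, we have $u_t/u_{t-1}\ge1/R_\infty$. When $\mu\ge4$, the inequality $\mu-\ln\mu\ge1+\ln\mu$ gives $R_\infty\le\mu$. Both constructions then obey $u_t\ge u_{t-1}/\mu$. ∎

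### A.5 Proof of Theorem 2

With full feedback, the sender takes $\lambda=1/R_\infty$, computes $y_t=\max(u_t,\lambda y_{t-1})$, and draws a fresh $x_{t+1}\sim W_\infty(y_t)$. The gain identity of Lemma 1 then holds conditionally on the past and on $u_t$. Summing as in Corollary 1 gives the ratio $R_\infty$, and Lemma 3 shows that it is optimal.

With binary feedback, the deterministic guarantee $R_1$ holds on every sequence, and hence against adaptive adversaries. For the lower bound, rescale so that $u_0=1$, and fix $1\le r<\mu$. Define
$$a_t=r^t\bigl(1+t\ln(\mu/r)-r\bigr),\qquad B=\sum_{t\ge1}\max(-a_t,0),\qquad\eta=\frac1{2(r+B)}.$$
Since $a_t/r^t\to\infty$, the number $B$ is finite, and we can choose $n$ with $\eta a_n\ge r^{n+1}$.

The adversary plays in phases. At the start of a phase it sets $M=1$ with probability $1-\eta$. Otherwise it sets $M=1/U$, with $U$ uniform on $(0,1]$. In round $t$ of the phase it plays
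$$u_t=\min(r^tM,\mu^t).$$
The phase ends after the first round with $x_t>r^t$, which we call a probe, or after $n$ rounds. Every threshold is at least $1$, the first is at most $\mu$, and consecutive ones grow by a factor of at most $\mu$. Phases can therefore be concatenated.

Condition on the earlier phases and on all the sender's coins. Since $u_t\ge r^t$, every round before the last succeeds. The rates in the phase and its length $\tau$ are thus independent of $M$. We bound the deficit of the phase in each case.

- If $M=1$ and the phase ends with a probe, the deficit is at least $\sum_{t\le\tau}r^t-r\sum_{t<\tau}r^t=r$.
- If $M=1$ and there is no probe, the deficit is at least $r-r^{n+1}$.
- If $M=1/U$, then $u_t\sim\mathrm{ER}(r^t,\mu^t)$. By Lemma 4, the expected deficit is at least $\sum_{t\le\tau}a_t\ge-B$. If there is no probe, it is at least $a_n-B$.

By the choice of $n$, the expected deficit of the phase is at least $(1-\eta)r-\eta B=r-\tfrac12\ge\tfrac12$, whether or not the sender probes. Play $N$ phases, followed by zero thresholds until round $Nn$. Then $\mathbb E D_{Nn}(r)\ge N/2$, so no sender is $r$-competitive. ∎

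### A.6 Proof of Theorem 3(a)

Rescale so that $\beta=1$ and $\alpha=K$. In all lower bounds the adversary may act as if $u_0=1$.

*Randomized upper bound.* Run Algorithm 1 with
$$k=\infty,\qquad f=\sqrt K,\qquad\mu=1+K/f,\qquad\lambda=1/(ef).$$
Then $L:=L_\infty=1+\ln(K+f)$. The virtual thresholds $\max(u_t,f)$ satisfy Assumption 1. By Lemma 1, the internal variable in round $t$ has law $W_\infty(y_{t-1})$, where
$$y_0=\max(u_0,f),\qquad y_t=\max(u_t,f,\lambda y_{t-1}).$$
Put $a=\lambda y_{t-1}\ge1/e$, and let $G_t$ be the expected gain of the actual transmission. If $a\le1$, internal values in $(a,1]$ each gain $1$, so
$$LG_t=\ln(1/a)+u_t-1\ge u_t-(ea-1).$$
If $a>1$, then $LG_t=\max(u_t-a,0)\ge u_t-(ea-1)$ as well.

Write $z_t=y_t-f\ge0$, so that $ea-1=z_{t-1}/f$. We have $z_t\le u_t+\lambda z_{t-1}$ and $\lambda\le1/2$. Hence $\sum_{t=0}^Tz_t\le2z_0+2\sum_{t=1}^Tu_t$, and
$$L\sum_{t=1}^TG_t\ge\Bigl(1-\frac2f\Bigr)\sum_{t=1}^Tu_t-\frac{2z_0}f.$$

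*Randomized lower bound.* Draw the thresholds independently from $\mathrm{ER}(1,1+K)$ and apply Lemma 4.

*Deterministic upper bound.* Start at $x_1=u_0$. Replace $x$ by $x+1$ after a success and by $\max(1,x/2)$ after a failure. Then $u_t\le(K+2)x_t$ by induction. A success raises the right side by more than $K$, and after a failure $u_{t+1}<x_t+K\le(K+2)x_{t+1}$.

Use the reserve $\Phi(x)=\sum_{j\ge0}2^{-j}x\,\mathbf 1\{2^{-j}x>1\}$. A failure requires $x>1$ and lowers $\Phi$ by $x>u_t$. A success raises $\Phi$ by at most $2x$:

- For $x=1$, the increase is $2$.
- For $1<x\le2$, it is $(x+3)/2$.
- For $x>2$, it is less than $3$, because $2x-2\le\Phi(x)<2x-1$.

Each round therefore satisfies $u_t+\Phi(x_{t+1})-\Phi(x_t)\le(K+4)\,g(x_t,u_t)$, and summing proves the bound.

*Deterministic lower bound.* Let $s\in(1,2)$ solve $s(K+2s)=2K+1$, and put $r=K+2s$. Since $K(2-s)=2s^2-1<7$, we have $r>K+4-14/K$.

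The adversary can compute the next rate $x$ of a deterministic sender. Given the previous threshold $u$, it plays as follows.

- If $u\ge K+1$, it plays $2K+1$ when $x\le s$, and $s$ otherwise.
- If $u\in\{1,s\}$, it plays $u+K$ when $x\le1$, and $1$ otherwise.

Put $\Psi(u)=0$ for $u\ge K+1$, and $\Psi(u)=u-2s$ for $u\in\{1,s\}$. In the four cases, the round's deficit plus the change in $\Psi$ is at least, respectively,
$$2K+1-rs=0,\qquad s-s=0,\qquad K+2s-r=0,\qquad2-u>0.$$
Thus $D_T(r)\ge-2s$. Since all thresholds are at least $1$, every $0<r'<r$ has $D_T(r')\ge(1-r'/r)T-2s$, which is unbounded. ∎

### A.7 Proof of Theorem 3(b)

Assumption 2 implies Assumption 1 with $\mu=1+K$. Expanding the formulas of Theorem 1 gives
$$R_1(1+K)=1+(2+o(1))\sqrt K,\qquad R_\infty(1+K)=1+(\sqrt2+o(1))\sqrt K.$$
These are the upper bounds.

For the lower bounds, again take $\beta=1$. Fix $c>0$ and put $\epsilon=c\sqrt K$, $r=1+\epsilon$ and $\theta=K^{1/4}$. Take $K$ small enough that $\epsilon<\theta<1$. When the previous threshold is $1+z$, define
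$$\ell=1+(1-\theta)z,\qquad h=1+z+K,\qquad w=h-\ell=\theta z+K.$$
Every threshold in $[\ell,h]$ is admissible. For $\gamma\in(0,1]$ chosen below, put
$$\Psi(z)=\frac{\epsilon z-\gamma z^2/2}{K},\qquad H(v)=v+\Psi(v-1).$$
If the new threshold is $v$, the round's deficit plus the change in $\Psi$ is
$$\Delta=H(v)-r\,g(x,v)-\Psi(z).$$
The function $\Psi$ is bounded above. So the expected deficit is unbounded once the conditional expectation of $\Delta$ has a positive lower bound independent of $x$ and $z$. Direct expansion gives
$$S:=H(h)-r\ell-\Psi(z)\ge\frac K2+(\theta-\epsilon-\gamma)z.\tag{4}$$

*Deterministic senders, $c<2$.* Take $\gamma=\theta-\epsilon$. If $x\le\ell$, play $v=h$. Then $\Delta\ge S\ge K/2$. If $x>\ell$, play $v=\ell$. The gain is zero, and
$$\Delta\ge1-\frac\theta K\Bigl(\epsilon z-\frac{\gamma(2-\theta)}2z^2\Bigr)\ge1-\frac{\theta\epsilon^2}{2K\gamma(2-\theta)}.$$
The last expression tends to $1-c^2/4>0$ as $K\to0$. Hence $A_{\rm det}(K)\ge1+c\sqrt K$ for all small $K$.

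*Randomized senders, $c<\sqrt2$.* Take $\gamma=\theta/2$, and draw $v\sim\mathrm{ER}(\ell,h)$ independently of the sender. The function $H$ is concave, so Lemma 4 gives
$$\mathbb E\Delta\ge S-\mathbb E\bigl[H(h)-H(v)\bigr]\ge S-\max(H'(\ell),0)\,\frac{w^2}2.$$
By (4), $S\ge(\tfrac12-\epsilon/\theta)w$. Since $\gamma z=(w-K)/2$, we also have
$$KH'(\ell)\le\epsilon+2K-\frac{(1-\theta)w}2,\qquad\text{and so}\qquad wH'(\ell)\le\frac{(\epsilon+2K)^2}{2K(1-\theta)}.$$
Consequently,
$$\mathbb E\Delta\ge w\left[\frac12-\frac\epsilon\theta-\frac{(\epsilon+2K)^2}{4K(1-\theta)}\right].$$
The bracket tends to $1/2-c^2/4>0$ as $K\to0$, and $w\ge K$. Averaging over the threshold sequence gives $A_{\rm rand}(K)\ge1+c\sqrt K$ for all small $K$. ∎
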